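# A Short Proof of Soundness and Completeness for Range-Restricted CHR with Persistent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operational semantics $\omega_!$ of Betz, Raiser and Frühwirth uses persistent constraints to avoid trivial non-termination in Constraint Handling Rules. We give a short, self-contained proof of its soundness and completeness with respect to the equivalence-based semantics $\omega_e$. The proof covers all range-restricted programs, which is the class on which $\omega_!$ is defined. Each direction is a single induction that works directly from the definitions. Completeness holds with the final $\omega_e$ state taken up to state equivalence, and a counterexample shows that its built-in store cannot in general be kept verbatim.

**Keywords:** Constraint Handling Rules, Operational Semantics, Persistent Constraints, State Equivalence

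## 1 Introduction

Constraint Handling Rules (CHR) is a language whose programs rewrite multisets of constraints (Frühwirth 2009). Its equivalence-based semantics $\omega_e$ (Raiser et al. 2009) is convenient for reasoning, but it lets a rule that removes nothing fire forever. The usual remedy is to record past firings (Abdennadher 1997), which rules out some derivations.

Betz et al. (2010a) take another route. Their semantics $\omega_!$ stores the results of repeatable firings as *persistent* constraints, which are never used up. Their main result, stated as their Theorems 1 and 2, is that $\omega_!$ is sound and complete with respect to $\omega_e$ for range-restricted programs. The proofs are deferred to a technical report (Betz et al. 2010b).

Without variables, the result is a matter of counting. With variables, the difficulty is that both semantics rewrite equivalence classes, and an equivalence available in one may be unavailable in the other.

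**Example 1.1.** Take the program
$$r_1\ @\ a(X)\Longrightarrow b(X),\qquad r_2\ @\ a(X),b(X)\Leftrightarrow\top .$$
In $\omega_e$, firing $r_1$ and then $r_2$ gives
$$\langle a(X);X>0;\emptyset\rangle\rightarrowtail_e^*\langle\emptyset;X>0;\emptyset\rangle\equiv_e\langle\emptyset;\top;\emptyset\rangle .$$
The variable $X$ is forgotten, and its name is free for reuse. In $\omega_!$, the constraint $b(X)$ is persistent and stays behind, so $X>0$ cannot be forgotten.

Our proof never has to determine whether two states are equivalent. We cut derivations into *moves*, each of which is one rule application or one use of an equivalence axiom. For soundness, we replace the persistent store by many copies of itself and spend at most half of them on each move. For completeness, we replay the moves in $\omega_!$ and give each constraint left behind its own private variables, which no later move can touch.

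Sect. 2 recalls the definitions, and Sect. 3 contains the whole proof. Sect. 4 explains why the statements take their present form and discusses earlier work. Sect. 5 concludes.

## 2 Preliminaries

The notions in this section are those of Raiser et al. (2009) and Betz et al. (2010a).

### 2.1 The Syntax of CHR

Constraints are either *CHR constraints* or *built-in constraints*. The latter include equality $\doteq$ and falsity $\bot$, and are interpreted by a first-order theory $\mathcal{CT}$. Conjunctions are read up to order and bracketing, and $\top$ is the empty conjunction. For multisets, $\uplus$, $-$ and $\subseteq$ respect multiplicities, and $N\cdot M$ is the sum of $N$ copies of $M$. The substitution $[X/t]$ replaces $X$ by $t$. There are infinitely many variables.

A *rule* has the form
$$r\ @\ H_1\setminus H_2\Leftrightarrow G\mid B_c,B_b .$$
The kept head $H_1$, the removed head $H_2$ and $B_c$ are finite multisets of CHR constraints. The guard $G$ and $B_b$ are conjunctions of built-in constraints. The arrow $\Longrightarrow$ indicates that $H_2=\emptyset$. A *variant* of a rule arises by renaming its variables injectively.

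A rule is *range-restricted* if all its variables occur in $H_1\uplus H_2$. Throughout, we fix a *range-restricted program*, that is, a set of such rules.

### 2.2 The Operational Semantics $\omega_e$ and $\omega_!$

**Definition 2.1 (States).** An $\omega_e$ state is a tuple $\langle\mathbb G;\mathbb B;\mathbb V\rangle$, and an $\omega_!$ state is a tuple $\langle\mathbb L;\mathbb P;\mathbb B;\mathbb V\rangle$. The CHR store $\mathbb G$, the *linear* store $\mathbb L$ and the *persistent* store $\mathbb P$ are finite multisets of CHR constraints. The *built-in store* $\mathbb B$ is a conjunction of built-in constraints, and $\mathbb V$ is a finite set of *global* variables.

To treat both semantics at once, we let $S$ stand for $\mathbb G$ or for the pair $\mathbb L;\mathbb P$.

**Definition 2.2 (State Equivalence).** The equivalence relation $\equiv_e$ on $\omega_e$ states is generated by (E1)–(E4). The equivalence relation $\equiv_!$ on $\omega_!$ states is generated by (E1)–(E5).

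- **(E1)** $\langle S;X\doteq t\wedge\mathbb B;\mathbb V\rangle\equiv\langle S[X/t];X\doteq t\wedge\mathbb B;\mathbb V\rangle$.
- **(E2)** $\langle S;\mathbb B;\mathbb V\rangle\equiv\langle S;\mathbb B';\mathbb V\rangle$ if $\mathcal{CT}\models\exists\bar s.\mathbb B\leftrightarrow\exists\bar s.\mathbb B'$ for some variables $\bar s$ that occur in neither $S$ nor $\mathbb V$.
- **(E3)** $\langle S;\mathbb B;\{X\}\cup\mathbb V\rangle\equiv\langle S;\mathbb B;\mathbb V\rangle$ if $X$ occurs in neither $S$ nor $\mathbb B$.
- **(E4)** $\langle S;\bot;\mathbb V\rangle\equiv\langle S';\bot;\mathbb V'\rangle$.
- **(E5)** $\langle\mathbb L;D\uplus D\uplus\mathbb P;\mathbb B;\mathbb V\rangle\equiv\langle\mathbb L;D\uplus\mathbb P;\mathbb B;\mathbb V\rangle$.

The wording differs from Betz et al. (2010a) in two places, but the relations are the same. Their (E2) quantifies *all* variables outside $S$ and $\mathbb V$, and our condition implies theirs by quantifying the remaining ones on both sides. Their (E4) for $\omega_e$ has $\mathbb V'=\mathbb V$, and ours follows by passing through $S=\emptyset$ and using (E3).

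**Definition 2.3 (Transitions).** Let $H_1\setminus H_2\Leftrightarrow G\mid B_c,B_b$ be a variant of a program rule, and let $\mathbb B$ have the form $G\wedge\mathbb B_0$.

- **Apply.** If $H_1\uplus H_2\subseteq\mathbb G$, then $\langle\mathbb G;\mathbb B;\mathbb V\rangle$ is rewritten to $\langle(\mathbb G-H_2)\uplus B_c;\mathbb B\wedge B_b;\mathbb V\rangle$.

For $\omega_!$, suppose that $H_i=H_i^l\uplus H_i^p$ for $i=1,2$, with $H_1^l\uplus H_2^l\subseteq\mathbb L$ and $H_1^p\uplus H_2^p\subseteq\mathbb P$. Then $\langle\mathbb L;\mathbb P;\mathbb B;\mathbb V\rangle$ is rewritten as follows.

- **ApplyLinear.** If $H_2^l\neq\emptyset$, the result is $\langle(\mathbb L-H_2^l)\uplus B_c;\mathbb P;\mathbb B\wedge B_b;\mathbb V\rangle$.
- **ApplyPersistent.** If $H_2^l=\emptyset$, the result is $\langle\mathbb L;\mathbb P\uplus B_c;\mathbb B\wedge B_b;\mathbb V\rangle$.

The relations $\rightarrowtail_e$ and $\rightarrowtail_!$ are those induced on equivalence classes, except that $\rightarrowtail_!$ omits transitions from a class to itself. For states, $\sigma\rightarrowtail^*\tau$ means that the class of $\tau$ is reached from that of $\sigma$ in zero or more transitions.

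In general, $\omega_e$ also requires rule variables outside the head to be fresh. For range-restricted rules this condition is vacuous.

## 3 Soundness and Completeness

### 3.1 Moves

A *move* is one rewriting step from Definition 2.3, or one use of an axiom from Definition 2.2 in either direction. In both semantics, $\sigma\rightarrowtail^*\tau$ holds exactly when a finite chain of moves leads from $\sigma$ to $\tau$. The irreflexivity of $\rightarrowtail_!$ plays no role, because omitting loops does not change reachability.

**Lemma 3.1 (Fixed Global Variables).** *In either semantics, suppose that $\sigma\rightarrowtail^*\tau$ and that both states have global variables $\mathbb V$. Then some chain from $\sigma$ to $\tau$ has global variables $\mathbb V$ throughout and does not use (E3).*

*Proof.* Take any chain, and choose distinct new variables $X'$ for $X\in\mathbb V$. Replace each state $\langle S;\mathbb B;W\rangle$ by $\langle S\rho_W;\mathbb B\rho_W;\mathbb V\rangle$, where $\rho_W$ swaps $X$ and $X'$ for all $X\in\mathbb V\setminus W$. The two ends are unchanged.

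Moves by (E3) become identities and are dropped, and moves by (E4) remain such moves. Every other move keeps $W$, so its two sides are renamed by the same bijection. Among these moves, only (E2) has a condition involving global variables. It still holds, because $\rho_W$ sends variables of the chain outside $W$ to variables outside $\mathbb V$. ∎

In the two proofs below we use such chains and omit $\mathbb V$ from states.

### 3.2 Soundness

The first theorem says that $\omega_e$ can produce the persistent constraints in any desired quantity. Its last clause is a small addition to the original statement.

**Theorem 1 (Soundness).** *For a range-restricted program, let $\langle\mathbb G;\emptyset;\mathbb B;\mathbb V\rangle\rightarrowtail_!^*\langle\mathbb L;\mathbb P;\mathbb B';\mathbb V\rangle$. Then for every $N\in\mathbb N$ there is a multiset $\mathbb G'$ such that*
$$\langle\mathbb G;\mathbb B;\mathbb V\rangle\rightarrowtail_e^*\langle\mathbb G';\mathbb B';\mathbb V\rangle\quad\text{and}\quad\mathbb L\uplus N\cdot\mathbb P\subseteq\mathbb G',$$
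*and every element of $\mathbb G'-\mathbb L$ occurs in $\mathbb P$.*

*Proof.* We may assume $N\ge1$. An *$N$-instance* of an $\omega_!$ state $\langle L;P;B\rangle$ is an $\omega_e$ state $\langle L\uplus N\cdot P\uplus R;B\rangle$ in which every element of $R$ occurs in $P$. We claim, for all $N\ge 1$:

> If a move leads from $\sigma$ to $\tau$, then every $2N$-instance of $\sigma$ derives some $N$-instance of $\tau$ in $\omega_e$.

The theorem follows by induction along a chain of $n$ moves, since $\langle\mathbb G;\mathbb B\rangle$ is a $2^nN$-instance of $\langle\mathbb G;\emptyset;\mathbb B\rangle$.

To prove the claim, let $\sigma=\langle L;P;B\rangle$ and $\tau=\langle L';P';B'\rangle$. Note that a $2N$-instance of $\sigma$ is also an $N$-instance of $\sigma$.

*(E1), (E2), (E4).* The same axiom takes an $N$-instance of $\sigma$ to one of $\tau$. For (E1) from left to right, substitute in $R$ too. For (E1) from right to left, we have $P=P'[X/t]$, and we replace each element of $R$ by a preimage in $P'$. For (E2), observe that $R$ has no variables beyond those of $P$. The case (E4) is immediate.

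*(E5).* Here $P$ and $P'$ have the same elements and $P'\subseteq2\cdot P$. So a $2N$-instance of $\sigma$ already is an $N$-instance of $\tau$.

*Rule application.* Write the CHR store of the $2N$-instance as $L\uplus N\cdot P\uplus T$, where $T=N\cdot P\uplus R$. Then $T$ contains $N$ copies of $H_1^p\uplus H_2^p$.

- For ApplyLinear, fire the rule once, using $H_1^l\uplus H_2^l\subseteq L$ and one of these copies.
- For ApplyPersistent, fire the same variant $N$ times, using $H_1^l\subseteq L$ and each copy in turn. This is possible because $L$ and the guard survive every firing. Then merge the $N$ copies of $B_b$ by (E2).

In both cases we reach $\langle L'\uplus N\cdot P'\uplus T';B'\rangle$ with $T'\subseteq T$. As $P\subseteq P'$, this is an $N$-instance of $\tau$. ∎

### 3.3 Completeness

The second theorem says that a CHR store reached in $\omega_e$ consists of the linear store and part of the persistent store of a state reached in $\omega_!$.

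**Theorem 2 (Completeness).** *For a range-restricted program, let $\langle\mathbb G;\mathbb B;\mathbb V\rangle\rightarrowtail_e^*\langle\mathbb G';\mathbb B';\mathbb V\rangle$. Then the final state has a representative $\langle\mathbb G';\mathbb B'';\mathbb V\rangle\equiv_e\langle\mathbb G';\mathbb B';\mathbb V\rangle$ for which there are $\mathbb L$ and $\mathbb P$ with*
$$\langle\mathbb G;\emptyset;\mathbb B;\mathbb V\rangle\rightarrowtail_!^*\langle\mathbb L;\mathbb P;\mathbb B'';\mathbb V\rangle\quad\text{and}\quad\mathbb L\subseteq\mathbb G'\subseteq\mathbb L\uplus\mathbb P .$$

*Proof.* Fix a chain for the $\omega_e$ derivation. Call a variable *private* if it occurs neither in this chain nor in $\mathbb V$. Let $\exists_{\rm pr}$ quantify all private variables of a formula. We show by induction that for each state $\langle M;B\rangle$ of the chain, $\omega_!$ reaches a state
$$\langle L;\,Q\uplus R;\,B\wedge C\rangle\tag{$*$}$$
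such that
$$M=L\uplus Q,\qquad R\text{ has only private variables},\qquad\mathcal{CT}\models B\rightarrow\exists_{\rm pr}C .$$

At the end of the chain, this gives the theorem with $\mathbb L=L$, $\mathbb P=Q\uplus R$ and $\mathbb B''=\mathbb B'\wedge C$. The required equivalence is an instance of (E2), since $\mathcal{CT}\models\mathbb B'\leftrightarrow\exists_{\rm pr}(\mathbb B'\wedge C)$.

At the start, take $L=\mathbb G$, $Q=R=\emptyset$ and $C=\top$. Now consider a move from $\langle M;B\rangle$ to $\langle M';B'\rangle$.

*(E1).* The substitution matches the occurrences of constraints in $M$ and $M'$ one to one. So, in either direction, $M=L\uplus Q$ induces a splitting $M'=L'\uplus Q'$. Since $X$ is not private, $R[X/t]=R$. Hence the same axiom takes $(*)$ to $\langle L';Q'\uplus R;B\wedge C\rangle$.

*(E2).* We have $\mathcal{CT}\models\exists\bar s.B\leftrightarrow\exists\bar s.B'$, and we may take $\bar s$ to be all variables of the chain outside $M$ and $\mathbb V$. None of them occurs in $L$, $Q$ or $R$. Let $C'=(B\wedge C)[\bar s/\bar z]$, where $\bar z$ are distinct private variables not used so far. As $\bar s$ does not occur in $C'$ and $\bar z$ does not occur in $B'$, the following hold in $\mathcal{CT}$:
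$$\exists\bar s\bar z.(B'\wedge C')\ \leftrightarrow\ (\exists\bar s.B')\wedge\exists\bar s.(B\wedge C)\ \leftrightarrow\ \exists\bar s.(B\wedge C).$$
So (E2) replaces $B\wedge C$ by $B'\wedge C'$ in $(*)$. Moreover, $B'$ implies $\exists\bar s.B$. By the induction hypothesis, this implies $\exists\bar s.\exists_{\rm pr}(B\wedge C)$, which is equivalent to $\exists_{\rm pr}C'$.

*(E4).* Here $B=B'=\bot$. By (E2) and (E4), the state $(*)$ is equivalent to $\langle M';\emptyset;\bot\rangle$, which has the required form.

*Apply.* Split the heads according to $M=L\uplus Q$, and fire the same variant in $(*)$. Count $B_c$ as part of $L$ if $H_2^l\ne\emptyset$, and as part of $Q$ otherwise. The only difference from the $\omega_e$ move is that $H_2^p$ is not removed. We therefore reach
$$\langle L';\,Q'\uplus H_2^p\uplus R;\,B'\wedge C\rangle\quad\text{with}\quad M'=L'\uplus Q',\quad B'=B\wedge B_b .$$
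Let $\bar x$ be the variables of $H_2^p$, and let $\bar z$ be distinct private variables not used so far. Add $\bar z\doteq\bar x$ to $C$ by (E2). Then (E1), read from right to left, turns $H_2^p$ into $H_2^p[\bar x/\bar z]$, which we add to $R$. The condition on $C$ still holds, because $B'$ implies $B$ and $\exists\bar z.\,\bar z\doteq\bar x$ is valid. ∎

## 4 Discussion

### 4.1 The Choice of Representative

Betz et al. (2010a) identify states with their equivalence classes and write $\mathbb B'$ in place of our $\mathbb B''$. Theorem 2 is their statement with the choice of representative made explicit. If one instead demands $\mathbb B''=\mathbb B'$ for an arbitrary given representative, the statement is false.

**Example 4.1.** Return to Example 1.1. Let terms be variables or integer numerals, and let $\mathcal{CT}$ be the theory of the ordered integers. Every $\omega_!$ state reachable from $\langle a(X);\emptyset;X>0;\emptyset\rangle$ has three properties:

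1. It contains a CHR constraint.
2. Its linear store contains no $b$-constraint.
3. Over the solutions of the built-in store, the argument of each CHR constraint takes exactly the positive integers as values.

Indeed, (E1), (E2), (E3) and (E5) preserve these properties. Axiom (E4) never applies, since properties 1 and 3 make the built-in store satisfiable. Rule $r_1$ adds a persistent constraint with an existing argument, and $r_2$ leaves its $b$-constraint in place.

Under the built-in store $\top$, an argument takes either one value or all values. So no reachable $\omega_!$ state has built-in store $\top$, although $\omega_e$ reaches $\langle\emptyset;\top;\emptyset\rangle$.

### 4.2 The Encoding with Rule Priorities

Theorem 3 of Betz et al. (2010a) is a separate claim, on which nothing above depends. It asserts that an encoding with rule priorities preserves the final states of programs that are non-pathological in their sense. We do not reprove it, as it fails in the stated generality.

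Consider the rules $a\Longrightarrow b$ and $a,b\Leftrightarrow a$. Neither is pathological, since each has a consistent body that differs in size from its removed head. From the goal $a$, the semantics $\omega_!$ reaches $\langle a;b;\top;\emptyset\rangle$. This state is final, because both rules only reproduce its class.

The encoding contains the rule $b(p)\setminus a(l)\Leftrightarrow a(l)$. Each firing replaces $a(l)$ by a new occurrence, so the propagation history never blocks it. Hence no reachable encoded state with store $a(l),b(p)$ is final.

### 4.3 Related Work

The closest work is that of Betz et al. (2010a; 2010b), who drew on Simmons and Pfenning (2008) for the notion of persistence. The semantics and both theorems are theirs, and our invariants strengthen the inclusions in their statements. We know of no proof other than theirs. We have not been able to consult the technical report, so we cannot compare the proofs line by line, and the counting in our rule-application cases may well coincide with theirs.

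The standard tools for reasoning about $\equiv_e$ are due to Raiser et al. (2009) and are restated by Betz and Frühwirth (2010, Lemma 2.8 and Theorem 2.10). They include renaming of local variables, partial substitution, and a logical criterion for equivalence. Our treatment of $H_2^p$ is a case of partial substitution, derived on the spot. We need neither the criterion nor an analogue for $\equiv_!$. Nor do we use normal forms, a monotonicity theorem, or decidability or completeness of $\mathcal{CT}$.

Reading a persistent constraint as arbitrarily many copies parallels the $\omega$-components of Karp and Miller (1969), and Theorem 1 is a pumping argument of the same kind. Haemmerlé (2011) uses scalar multiples of CHR stores in a completeness proof for propagation rules. He also studies a semantics in which persistence is fixed by the constraint symbol.

## 5 Conclusion and Future Work

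For range-restricted programs, soundness of $\omega_!$ and its completeness up to state equivalence each follow from one invariant, checked move by move. Soundness halves a supply of copies. Completeness keeps consumed persistent constraints on private variables.

The soundness proof uses range restriction when it fires one variant $N$ times. A rule with variables outside its head would produce $N$ differently named bodies instead. An extension of $\omega_!$ to such rules would need a notion of $N$-instance that accounts for this.
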